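\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
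\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Ravg}{\mathcal{R}_{\mathrm{AVG}}}
\newcommand{\Rwhp}{\mathcal{R}_{\mathrm{WHP}}}
\newcommand{\Rmin}{\mathcal{R}_{\mathrm{MIN}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{A Short Proof of the Rate-Payoff Theorem for\\ Secrecy Systems with Causal Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schieler and Cuff determined the tradeoff among communication rate, secret key rate, and payoff in a cipher system whose adversary sees the public message and, through memoryless channels, the past source and reconstruction symbols. The source is memoryless, and the source and action alphabets are finite. We give a short, self-contained proof of their theorem. It covers their three payoff criteria for real-valued payoffs, and their high-probability criterion for payoffs that may equal $-\infty$. The proof uses neither a likelihood encoder nor a soft covering lemma. A pointwise inequality and one Chernoff bound compare an ordinary covering code with a memoryless game, which the adversary wins with exponentially small probability. It follows that a deterministic encoder, paired with a stochastic decoder, attains the whole region, a point that Schieler and Cuff left open.
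\end{abstract}

\section{Introduction}
In Shannon's cipher system \cite{Shannon}, two parties who share a secret key communicate over a public channel. For keys too short to give perfect secrecy, Yamamoto \cite{Yamamoto} proposed grading the system by the distortion that it forces on an eavesdropper. Cuff \cite{CuffFramework,CuffFoil} made this measure robust by letting the eavesdropper watch the system's past. In ``Rate-Distortion Theory for Secrecy Systems'' \cite{SC}, Schieler and Cuff found the optimal tradeoff when the past is seen through arbitrary memoryless channels, and they showed that three ways of scoring a block lead to the same answer.

The difficult half of their theorem is achievability. The proof in \cite{SC} approximates the adversary's posterior distribution in total variation. It uses a stochastic likelihood encoder and two approximating distributions, and it invokes a general soft covering lemma \cite{HanVerdu,CuffSynthesis} three times. The second approximation is obtained only on sub-blocks, so the high-probability criterion is treated one sub-block at a time. We know of no other complete proof of the general theorem. The earlier sketch for full disclosure in \cite{CuffFoil} and the extension in \cite{Satpathy} also rest on approximation in total variation.

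In this paper we prove the theorem without approximating the posterior. We bound only the probability that the adversary drives the payoff below its target, and a very loose bound is enough. The achievability proof needs only the weak law of large numbers, Azuma's inequality, and Chernoff's method. It also shows that the encoder can be deterministic, which \cite[Sec.~II]{SC} describes as likely but unproved.

The ingredients have precedents. The closest is the henchman problem of Schieler and Cuff \cite{Henchman}, where a Chernoff bound is combined with a union bound over the eavesdropper's reconstruction sequences. There this step follows a soft covering argument, and there is no causal disclosure. Chernoff bounds of this kind were used earlier for arbitrarily varying channels \cite{Ahlswede,CsiszarNarayan}. Weinberger and Merhav \cite{Weinberger} and Issa and Wagner \cite{Issa} studied the exponent of an eavesdropper's success probability without disclosure, and in \cite{Issa} the key selects one of many covering codes, as it does here. Our covering estimate is the textbook one \cite[Ch.~10]{CoverThomas}, with an encoding rule in the style of Wyner \cite{Wyner}. The random offset in Section~\ref{sec:min} is the usual device for making a block code stationary \cite{Gray}. The superposition codebook, the use of a submartingale, and the auxiliary variables of the converse are taken from \cite{SC}. Our contribution is the comparison in Section~\ref{sec:whp}, which replaces both distribution approximations.

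\subsection{Guessing fair bits}
Suppose that an adversary guesses $n$ bits in turn and is shown each bit after guessing it. If the bits are independent and fair, no strategy gets a fraction $\frac12+\delta$ of them right with probability above $e^{-2\delta^2n}$. Now let the sequence be uniform on a known set of size $2^{n(1-\eps)}$. This distribution is far from memoryless in total variation. But it increases the probability of any event by a factor of at most $2^{n\eps}$, so the adversary still fails if $\eps<2\delta^2$. A code may therefore be wrong by a small exponential factor.

When disclosure is noisy or absent, the key may be much shorter, and no such bound holds for all events. It is needed, however, only for the events that the adversary can bet on. Although there may be doubly exponentially many strategies, each of them answers a given observation with one of only $|\Zcal|^n$ action sequences, where $\Zcal$ is the adversary's alphabet. A Chernoff bound over the keys controls that many events at once.

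\subsection{Organization}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:main} states the theorem. Achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:converse}.

\section{Preliminaries}
\label{sec:prelim}
We use the model of \cite{SC}. The alphabets $\Xcal,\Ycal,\Zcal$ are finite, logarithms are binary, $[N]=\{1,\dots,N\}$, and bold letters denote sequences of length $n$. Node A observes a source $\bX$ that is i.i.d.\ $P_X$. It shares with Node B a uniform key $K$, independent of $\bX$, and sends a public message $M$. Node B produces $\bY$ from $(M,K)$. Each pair $(X_i,Y_i)$ passes through the memoryless disclosure channel
\[
P_{W|XY}=P_{W_x|X}P_{W_y|Y},\qquad W=(W_x,W_y).
\]
The adversary, Node C, knows the code and chooses $Z_i$ from $(M,W^{i-1})$. Step $i$ pays $\pi(X_i,Y_i,Z_i)$, which Node C tries to make small.

\begin{defn}
\label{def:code}
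An $(n,R,R_0)$ code has at most $2^{nR}$ messages, at most $2^{nR_0}$ keys, an encoder $P_{M|X^nK}$, and a decoder $P_{Y^n|MK}$.\footnote{Requiring exactly $\lfloor 2^{nR_0}\rfloor$ keys does not change the regions below. Increase $R_0$ slightly and reduce the key modulo the desired size; the result is uniform up to vanishing total variation.}
\end{defn}

\begin{defn}
A triple $(R,R_0,\Pi)\in\Rbb^3$ is achievable under one of the following criteria if some sequence of $(n,R,R_0)$ codes satisfies it:
\begin{align*}
\text{AVG:}&\quad \liminf_{n\to\infty}\ \inf\ \Ebb\,\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i)\ge\Pi,\\
\text{WHP:}&\quad \lim_{n\to\infty}\ \inf\ \Pbb\Big[\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i)\ge\Pi\Big]=1,\\
\text{MIN:}&\quad \liminf_{n\to\infty}\ \min_{i\in[n]}\ \inf\ \Ebb\,\pi(X_i,Y_i,Z_i)\ge\Pi.
\end{align*}
Each infimum is over the strategies $\{P_{Z_i|M,W^{i-1}}\}_{i=1}^n$ of Node C. The payoff $\pi$ is real-valued, except that under WHP it may take the value $-\infty$. The closures of the sets of achievable triples are $\Ravg$, $\Rwhp$, and $\Rmin$.
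\end{defn}

We make two remarks on the model.
\begin{enumerate}
\item Call a map $\zeta:\bw\mapsto\bz$ \emph{causal} if $z_i$ depends only on $w^{i-1}$. Randomized strategies are mixtures of deterministic ones, so we may assume that $\bZ=\zeta_M(\bW)$ with each $\zeta_m$ causal.
\item The alphabet of $W$ need not be finite. The disclosure channel has finitely many inputs, so it has densities with respect to the sum of its output distributions. In that case, read probabilities of $\bw$ as densities and sums over $\bw$ as integrals.
\end{enumerate}

\section{Main Result}
\label{sec:main}
For finite alphabets $\Ucal$ and $\Vcal$, consider distributions
\begin{equation}
\label{factor}
P=P_X\,P_{UV|X}\,P_{Y|UV}\,P_{W|XY},
\end{equation}
that is, Markov chains $W_x-X-(U,V)-Y-W_y$ with the given source and channels. Write
\[
\rho(P)=\min_{z(u)}\Ebb\,\pi(X,Y,z(U)),
\]
with the convention $0\cdot(-\infty)=0$.

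\begin{thm}[{Schieler and Cuff \cite[Theorem 1]{SC}}]
\label{thm:main}
Let $\Scal$ be the set of triples $(R,R_0,\Pi)$ such that
\begin{equation}
\label{region}
R\ge I(X;U,V),\qquad R_0\ge I(W;V|U),\qquad \Pi\le\rho(P)
\end{equation}
for some $P$ of the form \eqref{factor} with $|\Ucal|\le|\Xcal|+2$ and $|\Vcal|\le|\Xcal||\Ycal|(|\Xcal|+2)+1$. If $\pi$ is real-valued, then
\[
\Ravg=\Rwhp=\Rmin=\Scal.
\]
If $\pi$ takes values in $\Rbb\cup\{-\infty\}$, then $\Rwhp=\Scal$.
\end{thm}

The proof gives slightly more.

\begin{cor}
\label{cor:det}
Theorem~\ref{thm:main} remains true if $M$ must be a deterministic function of $(\bX,K)$, the decoder being still allowed to randomize. It also remains true with the bound $|\Vcal|\le|\Xcal||\Ycal|+1$.
\end{cor}

\section{Achievability Proof}
\label{sec:ach}
Fix $P$ as in \eqref{factor}, with any finite $\Ucal$ and $\Vcal$, and put
\[
a=I(X;U,V),\qquad b=I(W;V|U),\qquad \rho=\rho(P).
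\]
We may assume $\rho>-\infty$, since otherwise no triple satisfies \eqref{region}. The letter $p$ denotes the $n$-fold product of $P$ and its marginals and conditionals. Fix $\delta>0$, and define the set of outcomes that Nodes A and B lose:
\[
\Lcal=\Big\{(\bx,\by,\bz):\ \sum_{i=1}^n\pi(x_i,y_i,z_i)<n(\rho-\delta)\Big\}.
\]

\subsection{Two elementary bounds}
The first lemma is Chernoff's bound, stated for the expectation of a maximum.

\begin{lemma}
\label{lem:sample}
Let $V_1,\dots,V_N$ be i.i.d., and let $\{f_z\}_{z\in\Acal}$ be finitely many functions with values in $[0,h]$. Then
\[
\Ebb\max_{z\in\Acal}\Big[\frac1N\sum_{k=1}^Nf_z(V_k)-2\,\Ebb f_z(V_1)\Big]\le\frac hN\log|\Acal|.
\]
\end{lemma}
\begin{IEEEproof}
The case $h=0$ is trivial, so rescale to $h=1$. Let $\mu_z=\Ebb f_z(V_1)$ and $F_z=\sum_kf_z(V_k)-2N\mu_z$. Since $2^t\le1+t$ on $[0,1]$, we have $\Ebb\,2^{f_z(V_k)}\le1+\mu_z\le2^{2\mu_z}$, and hence $\Ebb\,2^{F_z}\le1$. By Jensen's inequality, $2^{\Ebb\max_zF_z}\le\sum_z\Ebb\,2^{F_z}\le|\Acal|$.
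\end{IEEEproof}

The second lemma concerns a game with no code. All sequences are drawn from $p$, and the adversary sees $\bU$ in advance and $\bW$ causally. Given $\bU=\bu$, its best chance of winning is
\[
\beta(\bu)=\sup_{\zeta\text{ causal}}\ \sum_{\bx,\by,\bw}p(\bx,\by,\bw|\bu)\,1_{\Lcal}(\bx,\by,\zeta(\bw)).
\]

\begin{lemma}
\label{lem:game}
There is $c>0$, depending only on $P$, $\pi$, and $\delta$, such that $\sum_{\bu}p(\bu)\beta(\bu)\le2^{-cn}$ for all $n$.
\end{lemma}
\begin{IEEEproof}
We use Azuma's inequality \cite{Azuma}: if $\xi_1,\dots,\xi_t$ are adapted to a filtration, $|\xi_j|\le\Delta$, and each $\xi_j$ has nonnegative conditional mean given the past, then $\Pbb[\sum_j\xi_j\le-s]\le\exp(-s^2/(2t\Delta^2))$ for $s>0$.

Because $\rho>-\infty$, the values $\pi(x,y,z)$ with $P_{XY}(x,y)>0$ are finite. Let them lie in an interval of length $\Delta>0$. Put $r(u)=\min_z\Ebb[\pi(X,Y,z)|U=u]$, so that $\Ebb\,r(U)=\rho$. Choose any causal map for each $\bu$, and let $\bZ$ be the resulting actions. Reveal $U_1,\dots,U_n$ one at a time, and then the triples $(X_i,Y_i,W_i)$ one at a time. To these $2n$ steps attach the increments $r(U_i)-\rho$ and $\pi(X_i,Y_i,Z_i)-r(U_i)$, respectively.

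Increments of the first kind have conditional mean zero. Those of the second kind have nonnegative conditional mean, because $Z_i$ is determined by the past, while $(X_i,Y_i)$ has conditional distribution $P_{XY|U=U_i}$. All are bounded in magnitude by $\Delta$, and their sum is $\sum_i\pi(X_i,Y_i,Z_i)-n\rho$. Thus $c=\delta^2/(4\Delta^2)$ works.
\end{IEEEproof}

\subsection{Codebook, encoder, and decoder}
Fix $0<\eps\le c/4$. The numbers of messages and keys are
\[
N=\lceil2^{n(a+2\eps)}\rceil,\qquad N_0=\lceil2^{n(b+5\eps)}\rceil.
\]
Let $\Tcal$ be the set of $(\bx,\bu,\bv,\bw)$ in the support of $p$ that satisfy both
\begin{gather}
2^{n(a-\eps)}\le\frac{p(\bx|\bu,\bv)}{p(\bx)}\le2^{n(a+\eps)},\label{T1}\\
p(\bw|\bu,\bv)\le2^{n(b+\eps)}p(\bw|\bu).\label{T2}
\end{gather}
By the weak law of large numbers, $\theta_n=\sqrt{p(\Tcal^c)}$ tends to zero. Take $n$ large enough that $\theta_n<1$. Let $\Gcal$ be the set of triples $(\bx,\bu,\bv)$ of positive probability with $p(\Tcal^c|\bx,\bu,\bv)\le\theta_n$. Every such triple satisfies \eqref{T1}, and $p(\Gcal^c)\le\theta_n$ by Markov's inequality.

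\emph{Codebook:} Independently for each $m\in[N]$, draw $\bU(m)$ from $p(\bu)$, and then draw $\bV(m,1),\dots,\bV(m,N_0)$ i.i.d.\ from $p(\bv|\bU(m))$. Call the whole collection $\Ccal$.

\emph{Encoder:} Send the least $m$ with $(\bX,\bU(m),\bV(m,K))\in\Gcal$. If there is none, send $1$.

\emph{Decoder:} Draw $\bY$ from $p(\by|\bU(M),\bV(M,K))$.

Below, $\Pbb$ denotes probability in the system for a fixed codebook, and $\Ebb_\Ccal$ averages over codebooks. Let $\Ecal$ be the event $(\bX,\bU(M),\bV(M,K),\bW)\in\Tcal$. We claim that
\begin{equation}
\label{cover}
\Ebb_\Ccal\,\Pbb[\Ecal^c]\le2\theta_n+\exp(-2^{n\eps}).
\end{equation}
Indeed, fix $(\bX,K)=(\bx,k)$, and put $q=p(\Gcal|\bx)$ and $t=2^{-n(a+\eps)}$. The $N$ pairs that the encoder examines are i.i.d.\ $p(\bu,\bv)$. On $\Gcal$ we have $p(\bu,\bv)\ge t\,p(\bu,\bv|\bx)$ by \eqref{T1}. So the search fails with probability at most
\[
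(1-qt)^N\le1-q+(1-t)^N\le1-q+\exp(-2^{n\eps}),
\]
where the first step is convexity in $q$. The average of $1-q$ over $\bx$ is at most $\theta_n$. If the search succeeds, then $\bW$ has distribution $p(\bw|\bX,\bU(M),\bV(M,K))$, so $\Ecal$ fails with conditional probability at most $\theta_n$. This proves \eqref{cover}.

\subsection{The WHP criterion}
\label{sec:whp}
Fix a codebook. Consider an outcome $(m,k,\bx,\by,\bw)$ in $\Ecal$, and write $\bu=\bU(m)$ and $\bv=\bV(m,k)$. Bounding the encoder's probability of choosing $m$ by $1$, and then using \eqref{T1} and \eqref{factor}, we get
\begin{equation}
\label{dominate}
\Pbb(m,k,\bx,\by,\bw)\le\frac1{N_0}\,p(\bx)\,p(\by|\bu,\bv)\,p(\bw|\bx,\by)
\le\frac{2^{-n(a-\eps)}}{N_0}\,p(\bx,\by,\bw|\bu,\bv).
\end{equation}
To sum this over the losing outcomes, define for each $\bz\in\Zcal^n$
\begin{align*}
f_{\bz}(\bu,\bv,\bw)&=1\{\text{\eqref{T2} holds}\}\sum_{\bx,\by}p(\bx,\by,\bw|\bu,\bv)\,1_{\Lcal}(\bx,\by,\bz),\\
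\bar f_{\bz}(\bu,\bw)&=\sum_{\bv}p(\bv|\bu)\,f_{\bz}(\bu,\bv,\bw).
\end{align*}
These functions have two properties:
\begin{gather}
0\le f_{\bz}(\bu,\bv,\bw)\le2^{n(b+\eps)}p(\bw|\bu),\label{height}\\
\sum_{\bw}\bar f_{\zeta(\bw)}(\bu,\bw)\le\beta(\bu)\quad\text{for every causal }\zeta.\label{mean}
\end{gather}
The first holds because the sum defining $f_{\bz}$ is at most $p(\bw|\bu,\bv)$. The second follows by dropping the indicator of \eqref{T2}. Now let
\[
D(m,\bw)=\max_{\bz\in\Zcal^n}\Big[\frac1{N_0}\sum_{k=1}^{N_0}f_{\bz}(\bU(m),\bV(m,k),\bw)-2\bar f_{\bz}(\bU(m),\bw)\Big].
\]
For any strategy $\bZ=\zeta_M(\bW)$,
\begin{align}
\Pbb\big[\Ecal,\ (\bX,\bY,\bZ)\in\Lcal\big]
&\stackrel{(a)}{\le}2^{-n(a-\eps)}\sum_{m,\bw}\frac1{N_0}\sum_{k}f_{\zeta_m(\bw)}(\bU(m),\bV(m,k),\bw)\nonumber\\
&\stackrel{(b)}{\le}2^{-n(a-\eps)}\sum_{m}\Big[2\beta(\bU(m))+\sum_{\bw}D(m,\bw)\Big].\label{key}
\end{align}
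Step (a) sums \eqref{dominate}. Step (b) uses the definition of $D$ and \eqref{mean}.

The bound \eqref{key} does not involve the strategy, so we can average it over the codebook even though the strategy depends on the codebook. Apply Lemma~\ref{lem:sample} conditionally on $\bU(m)$, with $\Acal=\Zcal^n$ and with $h$ given by \eqref{height}:
\[
\Ebb_\Ccal\big[D(m,\bw)\,\big|\,\bU(m)\big]\le\frac{2^{n(b+\eps)}}{N_0}\,p(\bw|\bU(m))\,n\log|\Zcal|.
\]
The sum of the right side over $\bw$ is at most $2^{-4n\eps}n\log|\Zcal|$. Lemma~\ref{lem:game} gives $\Ebb_\Ccal\,\beta(\bU(m))\le2^{-cn}\le2^{-4n\eps}$. Finally, $N2^{-n(a-\eps)}\le2\cdot2^{3n\eps}$. Substituting these into \eqref{key} and adding \eqref{cover} yields
\[
\Ebb_\Ccal\,\sup_{\{\zeta_m\}}\Pbb\big[(\bX,\bY,\bZ)\in\Lcal\big]
\le2\theta_n+\exp(-2^{n\eps})+(4+2n\log|\Zcal|)\,2^{-n\eps}\longrightarrow0.
\]
For each $n$, choose a codebook that does at least as well as the average. This shows that $(a+3\eps,\,b+6\eps,\,\rho-\delta)$ is achievable under WHP, as is any triple with larger rates or smaller payoff. Letting $\eps\to0$ and then $\delta\to0$ gives $\Scal\subseteq\Rwhp$, with deterministic encoders.

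\subsection{The AVG and MIN criteria}
\label{sec:min}
The other two criteria need no further random coding.

\begin{lemma}
\label{lem:criteria}
If $\pi$ is real-valued, then $\Rwhp\subseteq\Ravg=\Rmin$. The same holds when all three regions are defined with deterministic encoders.
\end{lemma}
\begin{IEEEproof}
Since $\pi$ is bounded, a code sequence that satisfies WHP or MIN also satisfies AVG. It remains to show $\Ravg\subseteq\Rmin$.

Let $(R,R_0,\Pi)$ be achievable under AVG, and let $\eta>0$. Fix an $(\ell,R,R_0)$ code for which the numbers
\[
\Pi_j=\inf_z\Ebb\,\pi(X_j,Y_j,z(M,W^{j-1})),\qquad j\in[\ell],
\]
have average at least $\Pi-\eta$. For blocklength $n$, Node A draws an offset $S$ uniformly from $\{0,\dots,\ell-1\}$. It places $S$ dummy symbols before the source, and enough after it to fill $\lceil n/\ell\rceil+1$ blocks of length $\ell$. The dummy symbols are i.i.d.\ $P_X$. Node A encodes each block separately, with its own key, and sends $S$ and all the messages. Node B decodes each block separately and discards the dummy positions. The rates tend to $(R,R_0)$ as $n\to\infty$.

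Fix a time $i\in[n]$ and condition on $S$. Time $i$ occupies the position $j\equiv i+S\pmod\ell$ of its block. The blocks are independent. Within this block, Node C knows at most the message and the first $j-1$ disclosure symbols. Hence the conditional expected payoff at time $i$ is at least $\Pi_j$. As $j$ is uniform on $[\ell]$, the expected payoff is at least $\Pi-\eta$ for every $i$. Since $\eta$ is arbitrary, $(R,R_0,\Pi)\in\Rmin$.

If the length-$\ell$ encoder is deterministic, then Node A's only randomness is $S$ and fewer than $2\ell$ dummy symbols. These range over a set of size bounded independently of $n$, so they can be computed from $\lceil\log n\rceil$ extra key bits, up to total variation $O(1/n)$. This changes each expected payoff by $O(1/n)$, uniformly over times and strategies.
\end{IEEEproof}

\subsection{Discussion}
Each rate has one job in the proof. The communication rate makes the encoder's search succeed, and it is kept close to $a$ so that \eqref{dominate} loses only a factor of order $2^{3n\eps}$. The key rate makes $N_0$ exceed the ratio allowed in \eqref{T2}. In the WHP analysis, causality matters only in Lemma~\ref{lem:game}. We do not show that the adversary's posterior is close to memoryless. That property, which \cite{SC} establishes under full disclosure and interprets as artificial noise, is of independent interest, but the theorem does not need it.

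\section{Converse Proof}
\label{sec:converse}
Let $\Scal_0\subseteq\Scal$ be the region obtained with the bound $|\Vcal|\le|\Xcal||\Ycal|+1$. We show that $\Ravg\subseteq\Scal_0$ for real-valued $\pi$, and that $\Rwhp\subseteq\Scal_0$ in general. Together with Section~\ref{sec:ach}, this proves Theorem~\ref{thm:main} and Corollary~\ref{cor:det}. Until the last subsection, $\pi$ is real-valued.

\subsection{Single-letter bounds}
This step follows \cite{CuffFoil,SC}. Given an $(n,R,R_0)$ code, let $J$ be uniform on $[n]$ and independent of everything else, and set
\[
(X,Y,W)=(X_J,Y_J,W_J),\qquad U=(M,W^{J-1},J),\qquad V=K.
\]
Given $(M,K)$, the pair $(X^n,W_x^n)$ is independent of $(Y^n,W_y^n)$. Conditioning further on $W_x^{j-1}$ and $W_y^{j-1}$ preserves this independence, so $X-(U,V)-Y$. The disclosure channel is memoryless, so the joint distribution $P$ factors as in \eqref{factor}.\footnote{This uses the decoder of Definition~\ref{def:code}. A remark in \cite{SC}, which is not part of the theorem, asserts that showing $X^{i-1}$ to Node B does not enlarge the region. That can fail under partial disclosure. Let $X=(X',X'')$ be two independent fair bits, let $W=X'$, and let $\pi=1\{y=x'\ne z\}$. Sending $X'_i\oplus X''_{i-1}$ for $i\ge2$ would give payoff $1/2$ in the limit with no key. In \eqref{region}, however, $R_0=0$ makes $X'$ and $Y$ independent given $U$, so $\Pi\le\max_{s,t\in[0,1]}\min\{st,(1-s)(1-t)\}=1/4$.} Moreover,
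\begin{align*}
nR&\ge I(X^n;M|K)\stackrel{(a)}{=}\sum_{j=1}^nI(X_j;M,K,X^{j-1})\stackrel{(b)}{\ge}\sum_{j=1}^nI(X_j;M,K,W^{j-1})\stackrel{(c)}{=}nI(X;U,V),\\
nR_0&\ge I(W^n;K|M)=\sum_{j=1}^nI(W_j;K|M,W^{j-1})=nI(W;V|U).
\end{align*}
Step (a) holds because $X^n$ is i.i.d.\ and independent of $K$. Step (b) is data processing along $X_j-(M,K,X^{j-1})-W^{j-1}$. Step (c) uses the independence of $X_J$ and $J$. A function $z(u)$ is the same thing as a deterministic strategy for Node C, so the code's worst-case expected payoff equals $\rho(P)$.

\subsection{Cardinality bounds}
We use the following form of the support lemma. If $\phi(A)\in\Rbb^d$ and $\psi(A)\in\Rbb$ are bounded functions of a random variable $A$, then some distribution on at most $d+1$ values of $A$ preserves $\Ebb\phi$ and does not decrease $\Ebb\psi$. To see this, write the mean of $(\phi,\psi)$ as a finite convex combination of its values, by Carath\'eodory's theorem. The probability vectors on those values that preserve $\Ebb\phi$ form a polytope defined by $d+1$ equations. A vertex that maximizes $\Ebb\psi$ has at most $d+1$ nonzero entries.

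First reweight $U$, keeping $P_{XVY|U}$ fixed. Let $\phi(u)$ consist of $|\Xcal|-1$ entries of $P_{X|U=u}$, together with $H(X|V,U=u)$ and $I(W;V|U=u)$. Let $\psi(u)=\min_z\Ebb[\pi(X,Y,z)|U=u]$. This gives $|\Ucal|\le|\Xcal|+2$.

Next, separately for each $u$, reweight $P_{V|U=u}$, keeping $P_{XY|UV}$ fixed. Let $\phi(v)$ consist of $|\Xcal||\Ycal|-1$ entries of $P_{XY|U=u,V=v}$ and $H(X|U=u,V=v)$. Let $\psi(v)=I(X,Y;W|U=u,V=v)$. This preserves $P_{XYU}$ and $I(X;U,V)$, and it does not increase
\begin{equation}
\label{keyrate}
I(W;V|U)=I(X,Y;W|U)-I(X,Y;W|U,V).
\end{equation}
Using the same labels for each $u$, we get $|\Vcal|\le|\Xcal||\Ycal|+1$. Both reductions preserve \eqref{factor}.

The set $\Pcal$ of distributions \eqref{factor} on alphabets of these two sizes is compact. The three quantities in \eqref{region} are continuous on $\Pcal$. For the key rate, this follows from \eqref{keyrate} and the continuity of mutual information in the input distribution of a fixed channel with finitely many inputs. Thus $\Scal_0$ is closed. It contains the rates and worst-case expected payoff of every code, so $\Ravg\subseteq\Scal_0$.

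\subsection{Payoffs that take the value $-\infty$}
Here WHP need not imply AVG, so we truncate. Let $(R,R_0,\Pi)\in\Rwhp$. For $t=1,2,\dots$, put $\pi_t=\max\{\pi,-t\}$, and define $\rho_t$ from $\pi_t$. Since $\pi_t\ge\pi$, the triple lies in the WHP region for $\pi_t$, and hence in its AVG region. By the real-valued case, the set of $P\in\Pcal$ that satisfy \eqref{region} with $\rho_t$ in place of $\rho$ is nonempty and compact. These sets decrease with $t$, so they have a common point $P$. There are finitely many maps $z(u)$, and therefore $\rho(P)=\lim_t\rho_t(P)\ge\Pi$. Thus $(R,R_0,\Pi)\in\Scal_0$, which completes the proof.

\section{Conclusion}
For the finite-alphabet, memoryless model of Schieler and Cuff, the rate-payoff region is attained by an ordinary covering encoder and a memoryless stochastic decoder, with a random offset added for the symbol-wise criterion. The secrecy analysis reduces to inequality \eqref{key}. It bounds the success of every strategy by its chance in a memoryless game plus a sampling error, up to a small exponential factor. Both terms are small enough to absorb that factor, so no approximation of the adversary's posterior is required.

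\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.
\bibitem{Yamamoto} H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp.~827--835, 1997.
\bibitem{CuffFramework} P.~Cuff, ``A framework for partial secrecy,'' in \emph{Proc. IEEE GLOBECOM}, 2010, arXiv:1008.0602.
\bibitem{CuffFoil} P.~Cuff, ``Using a secret key to foil an eavesdropper,'' in \emph{Proc. Allerton Conf.}, 2010, arXiv:1103.3746.
\bibitem{SC} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014, arXiv:1305.3905.
\bibitem{HanVerdu} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.
\bibitem{CuffSynthesis} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.
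\bibitem{Satpathy} S.~Satpathy and P.~Cuff, ``Secure coordination with a two-sided helper,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1404.7164.
\bibitem{Henchman} C.~Schieler and P.~Cuff, ``The henchman problem: Measuring secrecy by the minimum distortion in a list,'' arXiv:1410.2881.
\bibitem{Ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, pp.~159--175, 1978.
\bibitem{CsiszarNarayan} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~181--193, 1988.
\bibitem{Weinberger} N.~Weinberger and N.~Merhav, ``A large deviations approach to secure lossy compression,'' arXiv:1504.05756.
\bibitem{Issa} I.~Issa and A.~B. Wagner, ``Measuring secrecy by the probability of a successful guess,'' arXiv:1507.02342.
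\bibitem{CoverThomas} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{Wyner} A.~D. Wyner, ``The rate-distortion function for source coding with side information at the decoder---II: General sources,'' \emph{Inf. Control}, vol.~38, pp.~60--80, 1978.
\bibitem{Gray} R.~M. Gray, \emph{Entropy and Information Theory}, 2nd~ed. Springer, 2011.
\bibitem{Azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
\end{thebibliography}
\end{document}
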